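# THE NUMBER OF VARIABLES IN MONOTONE ONE-EVALUATION REFORMULATIONS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point and normal maps of a variational inequality over a closed convex set $K\subseteq\mathbb R^n$ evaluate the underlying map $f$ once. They can fail to be monotone when $f$ is only monotone and Lipschitz continuous. We consider all continuous reformulations that evaluate $f$ once, with arbitrary dependence on $K$ and on the Lipschitz constant, and ask how many variables are needed to preserve monotonicity. For $n\ge3$ and $K$ with nonempty interior, at least $n+r(K)$ are needed. Here $r(K)$ is the largest number of linearly independent normals at one point of $K$, each exposing a face of positive dimension. The bound is attained for polyhedra and cones, though not for all sets. In particular, complementarity problems over a pointed solid cone need exactly $2n$ variables. For strongly convex $K$, a normal map with a variable parameter is monotone in $n$ variables, and its Hölder exponent $1/2$ is the best possible for $n\ge3$.

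**Key words.** variational inequalities, monotone equations, fixed point and normal maps, complementarity problems, strongly convex sets

**AMS subject classifications.** 90C33, 47H05, 52A20

## 1. Introduction.

Let $K\subseteq\mathbb R^n$ be closed and convex with nonempty interior, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(K,f)$ asks for $x\in K$ with
$$\langle x'-x,f(x)\rangle\ge0\quad\text{for all }x'\in K.$$
Its two classical reformulations as an equation use the fixed point map
$$\pi_\alpha(z)=z-\Pi_K(z-\alpha f(z))\tag{1}$$
and the normal map
$$\Phi_\alpha(z)=f(\Pi_K(z))+\alpha(z-\Pi_K(z)),\tag{2}$$
where $\alpha>0$ and $\Pi_K$ is the Euclidean projection onto $K$.

Extending results of Sibony [9] and Gabay [5], Zhao and Li [13] proved that $\pi_\alpha$ and $\Phi_{1/\alpha}$ are monotone if $f$ is cocoercive with modulus $\beta$ and $\alpha<4\beta$. This gives access to globally convergent Newton methods for monotone equations [10, 12]. They also showed by examples that monotonicity of $f$ is not enough.

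One may suspect that a better formula would avoid these examples. Both (1) and (2) have the form
$$F_f(z)=H\bigl(z,f(P(z))\bigr),\tag{3}$$
and so does every equation obtained by applying a complementarity function to $(z,f(z))$; see [4]. We therefore allow all formulas of this form.

**Definition 1.1.** Fix $L>0$. A *monotone reformulation* for $K$ in $N$ variables is a pair of continuous maps $P:\mathbb R^N\to\mathbb R^n$ and $H:\mathbb R^N\times\mathbb R^n\to\mathbb R^N$ with the following property. For every monotone $f$ with Lipschitz constant at most $L$, the map (3) is monotone, and $P$ maps its zeros onto the solutions of $\mathrm{VI}(K,f)$. The least possible $N$ is denoted by $m(K)$.

The maps $P$ and $H$ may depend on $K$ and $L$ in any way. Rescaling $f$ shows that $m(K)$ does not depend on $L$. Our problem is:

**(Q)** What is $m(K)$? In particular, can some replacement for (1) and (2) be monotone without additional variables?

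Two known augmented Lagrangian constructions [3, 7] give upper bounds.

*Example 1.1.* Let $l$ be the dimension of the lineality space of $K$, and let $V$ be the orthogonal complement of that space. For $(x,y)\in\mathbb R^n\times V$, put $u=x+y-\Pi_K(x+y)\in V$ and
$$F_f(x,y)=(f(x)+u,\ y-u),\qquad P(x,y)=x.$$
The zeros are the pairs in which $x$ is a solution and $y=-f(x)$. Write $\Delta$ for the difference between values at two points. The inner product of $\Delta(x,y)$ and $\Delta F_f$ equals
$$\langle\Delta x,\Delta f\rangle+\langle\Delta x+\Delta y-\Delta u,\Delta u\rangle+\|\Delta y-\Delta u\|^2.$$
The middle term is nonnegative by [13, Lemma 2.1(i)]. Hence $m(K)\le2n-l$.

*Example 1.2.* Let $K=\{x:g_i(x)\le0,\ i=1,\dots,p\}$, with convex $C^1$ functions $g_i$ satisfying Slater's condition. The function
$$\mathcal L(x,y)=\tfrac12\sum_{i=1}^p\bigl(\max\{0,y_i+g_i(x)\}^2-y_i^2\bigr)$$
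is $C^1$, convex in $x$, and concave in $y$. So $(f+\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is monotone, and its zeros are the Karush–Kuhn–Tucker pairs. Hence $m(K)\le n+p$.

The need for these multipliers comes from the flat parts of the boundary. Call $a\ne0$ a *flat normal* at $x\in K$ if $\langle a,\cdot\rangle$ attains its minimum over $K$ both at $x$ and at some other point. Let $r(K)$ be the largest number of linearly independent flat normals at a single point.

In section 2 we prove that $m(K)\ge n+r(K)$ when $n\ge3$. In section 3 we show that (2), with a variable parameter, is monotone over strongly convex sets. For $n\ge3$ we then determine $m(K)$ for polyhedra, cones, and several other classes.

The closest earlier lower bounds known to us are those of Ryu [8] and Malitsky and Tam [6] on lifting in operator splitting. They concern schemes formed linearly from resolvents, and they count copies of the space. Here $P$ and $H$ are arbitrary continuous maps, single coordinates are counted, and the answer depends on the geometry of $K$. To our knowledge, (Q) has not been posed before.

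Throughout, ri and aff denote relative interior and affine hull.

## 2. A lower bound on the number of variables.

In this section $n\ge3$, $L=1$, and $(P,H)$ is a reformulation in $N$ variables. We assume the property in Definition 1.1 *only for strongly monotone affine maps* with Lipschitz constant at most $1$.

The proof first shows that $H$ has an explicit form over $K$. It then extends this form to the zeros that represent flat normals, and it ends by counting dimensions. The extension is done by sweeping a family of regions, in the spirit of Holmgren's uniqueness argument.

Call an affine map *admissible* if it is monotone with Lipschitz constant at most $1$. We use two properties.

**(A)** $F_f$ is monotone for every admissible $f$.

**(B)** The minimizers of $\langle v,\cdot\rangle$ over $K$ are exactly the points $P(z)$ with $H(z,v)=0$.

Property (A) follows by passing to the limit in $(1-\varepsilon)f+\varepsilon I$. Property (B) follows by considering the maps $x'\mapsto v+x'-x$.

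We now homogenize, as in Andersen and Ye [1]. On the open half-space $U=\{\rho(z,1):\rho>0,\ z\in\mathbb R^N\}$ of $\mathbb R^{N+1}$, define
$$\widehat P(\rho(z,1))=P(z),\qquad \widehat H(\rho(z,1),v)=\rho\bigl(H(z,v),-\langle z,H(z,v)\rangle\bigr).$$
For two points with factors $\rho$ and $\rho'$, the inner product in the definition of monotonicity is multiplied by $\rho\rho'$. Thus (A) and (B) persist. *For the rest of the section we work on $U$ and drop the hats.* We have gained the identity
$$\langle z,H(z,v)\rangle=0.\tag{4}$$

Call $(z,v)$ and $(z',v')$ *compatible* if $d=P(z)-P(z')$ satisfies
$$\langle d,v-v'\rangle\ge0,\qquad\|v-v'\|\le\|d\|.$$
In that case some admissible $f$ has $f(P(z))=v$ and $f(P(z'))=v'$. Indeed, if $d\neq0$, write $v-v'=\lambda d+w$ with $w\perp d$. The matrix $\lambda I+(wd^T-dw^T)/\|d\|^2$ is monotone, maps $d$ to $v-v'$, and has norm $\|v-v'\|/\|d\|$. If $d=0$, take $f$ constant. By (A), compatible pairs satisfy
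$$\langle z-z',H(z,v)-H(z',v')\rangle\ge0.\tag{5}$$

We begin with a standard fact.

**Lemma 2.1.** *Let $F$ be continuous and monotone on $U$. If $\langle z_i-z_j,F(z_i)-F(z_j)\rangle=0$ for all $0\le i,j\le k$, then $F$ is affine on the convex hull of $z_0,\dots,z_k$. In particular, the zero set of $F$ is convex.*

*Proof.* Let $\bar z=\sum\theta_iz_i$ and $\bar F=\sum\theta_iF(z_i)$ be convex combinations with the same weights. For every $z\in U$, the hypothesis gives
$$\langle z-\bar z,F(z)-\bar F\rangle=\sum_i\theta_i\langle z-z_i,F(z)-F(z_i)\rangle\ge0.$$
Letting $z\to\bar z$ from every direction gives $F(\bar z)=\bar F$. $\square$

**Lemma 2.2.** (i) *Let $z$ lie strictly between $z_-$ and $z_+$, and put $d=z_+-z_-$. Suppose that $(z,v)$ is compatible with both pairs $(z_\pm,v_\pm)$ and that $H(z_\pm,v_\pm)\perp d$. Then $H(z,v)\perp d$.*

(ii) *Let $C\subset U$ be a relatively open convex set on which $P$ is affine and nonconstant. Let $W\subseteq\mathbb R^n$ be a subspace orthogonal to $P(C)-P(C)$. If $H(z,v)\perp C-C$ for all $(z,v)\in C\times W$, then $H$ is affine on $C\times W$.*

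*Proof.* For (i), apply (5) to each of the two pairs.

For (ii), take $(z,v),(z',v')\in C\times W$ with $\|v-v'\|<\|P(z)-P(z')\|$. They are compatible. Applying Lemma 2.1 to $F_f$, with $f$ an admissible interpolant, shows that $H$ is affine on the segment joining them. The directions of such segments form a nonempty open set. The second distributional derivative of $H$ on $C\times W$ vanishes in all these directions, and so it vanishes identically. $\square$

Put $Z=\{z\in U:H(z,0)=0\}$. This set is convex and invariant under positive scaling, and $P(Z)=K$ by (B).

We use the following form of the fundamental theorem of projective geometry [2, Theorem 2.17]. Let $D\subseteq\mathbb R^n$, $n\ge2$, be convex with nonempty interior. An injective map $D\to\mathbb R^n$ that takes segments onto segments is the quotient of an affine map by a positive affine function.

**Lemma 2.3.** *There are a nonempty open convex set $\Sigma\subset\operatorname{int}K$ and an affine map $\Lambda:\Sigma\to\operatorname{ri}Z$ with $P(\Lambda x)=x$.*

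*Proof.* Let $C$ be an affine subspace meeting $K$. The map $f=I-\Pi_C$ is admissible, and $\mathrm{VI}(K,f)$ has solution set $K\cap C$. By (B), the zero set of $F_f$ is $Z\cap P^{-1}(C)$, which is therefore convex. Taking for $C$ lines and points, and using continuity, we obtain
$$P([z,z'])=[P(z),P(z')]\qquad(z,z'\in Z).$$
In particular, $P(\operatorname{ri}Z)$ is convex. It is also dense in $K$.

Now let $C$ be a hyperplane meeting $\operatorname{int}K$. We claim that $Z\cap P^{-1}(C)$ has empty interior in $\operatorname{aff}Z$. Suppose that $z'$ is an interior point, and put $x'=P(z')$. For $z$ in the nonempty relatively open set $(\operatorname{ri}Z)\setminus P^{-1}(C)$, the segment $[x',P(z)]$ meets $C$ only at $x'$. Hence $P=x'$ on an initial part of $[z',z]$, and so on a nonempty relatively open set $O\subset Z$.

Every point of $\operatorname{ri}Z$ has a relative neighborhood $(1-\theta)O+\theta z''$, with $z''\in Z$ and $0<\theta<1$. The map $P$ sends this neighborhood into $[x',P(z'')]$. Thus countably many segments cover $P(\operatorname{ri}Z)$, which has nonempty interior. This contradiction proves the claim.

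The convex set $Z\cap P^{-1}(C)$ therefore lies in a hyperplane $C'$ of $\operatorname{aff}Z$. It also disconnects $\operatorname{ri}Z$, so it contains all of $C'\cap\operatorname{ri}Z$.

Choose $n+1$ points of $\operatorname{ri}Z$ with affinely independent images in $\operatorname{int}K$, and let $S$ be their convex hull. Suppose that $\dim S<n$, or that $P$ is not injective on $S$. Then $S$ contains an affine basis of $\operatorname{aff}S$ with at most $n$ distinct images. These images lie in a hyperplane $C$ meeting $\operatorname{int}K$. The preceding paragraph gives $P(S)\subset C$, a contradiction.

So $P|_S$ is a bijection between two $n$-simplices, and its inverse takes segments onto segments. By the quoted theorem, the inverse has the form $\Lambda x/\ell(x)$, with $\Lambda$ and $\ell$ affine and $\ell>0$. Since $\operatorname{ri}Z$ and $P$ are invariant under positive scaling, $\Lambda$ and $\Sigma=\operatorname{int}P(S)$ have the required properties. $\square$

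**Lemma 2.4.** *Let $D\subseteq Z$ be a relatively open convex set on which $P$ is affine, with $P(D)$ open in $\mathbb R^n$. Then $H(z,\cdot)$ is linear for each $z\in D$. Moreover, $H(z,v)=H(z',v)$ whenever $z,z'\in D$, $P(z)\ne P(z')$, and $v\perp P(z)-P(z')$.*

*Proof.* Let $J\subset D$ be an open segment on which $P$ is nonconstant, and let $W$ be the hyperplane orthogonal to $P(J)-P(J)$. Fix $z^*\in J$ and $0\neq v\in W$.

Since $n\ge3$, there is a plane $E\subseteq\operatorname{aff}D$ containing $J$ which the affine extension of $P|_D$ maps injectively onto a plane orthogonal to $v$. Use this map to give $E$ Euclidean coordinates $\xi$, with origin at $z^*$. Choose $\sigma_0>0$ such that the disc $\|\xi\|^2<\sigma_0$ lies in $D$.

Let $\delta=\|v\|/k$, where $k$ is a positive integer. Suppose that, for some $\tau$ and some $\sigma\le\sigma_0$,
$$H(\xi,\tau v)\perp E-E\quad\text{whenever }\|\xi\|^2<\sigma.$$
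Take $\xi$ with $\|\xi\|^2<\sigma-\delta^2$. For a unit vector $d\perp\xi$, and for all nearby unit vectors $d$, both points $\xi\pm\delta d$ lie in the disc of squared radius $\sigma$. The pairs $(\xi\pm\delta d,\tau v)$ are compatible with $(\xi,(\tau+1/k)v)$. By Lemma 2.2(i), the displayed statement also holds with $(\sigma,\tau)$ replaced by $(\sigma-\delta^2,\tau+1/k)$.

The statement holds for $(\sigma_0,0)$, so after $k$ steps it holds for $(\sigma_0-\|v\|^2/k,1)$. Taking $k$ large gives $H(z^*,v)\perp J-J$.

By Lemma 2.2(ii), $H$ is affine on $J\times W$. It vanishes on $J\times\{0\}$, so it is independent of $z\in J$ and linear in $v\in W$. Every hyperplane $W$ arises in this way at every point of $D$, and any two vectors lie in a common hyperplane. Both assertions follow. $\square$

**Lemma 2.5.** *There are an $n\times(N+1)$ matrix $A$ and a vector $b\in\mathbb R^{N+1}$ such that*
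$$\langle b,z\rangle>0,\qquad Az=\langle b,z\rangle P(z)\qquad(z\in Z).\tag{6}$$
*On $Z_1=\{z\in Z:\langle b,z\rangle=1\}$ we have*
$$H(z,v)=A^Tv-\langle Az,v\rangle b\qquad\text{for all }v\in\mathbb R^n.\tag{7}$$

*Proof.* Apply Lemma 2.4 to $\Lambda(\Sigma)$. It gives $H(\Lambda x,v)=B(x)v$, where each row $\gamma(x)$ of the matrix $B(x)$ satisfies $\gamma(x)-\gamma(x')=c(x,x')(x-x')$ for some scalar $c(x,x')$. For three noncollinear points the three scalars coincide, so $c$ is constant. Hence, for some $A$ and $b$,
$$H(\Lambda x,v)=A^Tv-\langle x,v\rangle b\qquad(x\in\Sigma).\tag{8}$$

Let $z\in Z$ and $x\in\Sigma\setminus\{P(z)\}$. Apply (5) to $(z,0)$ and $(\Lambda x,w)$, and use (4). We find that $\langle w,\langle b,z\rangle x-Az\rangle\ge0$ for all small $w$ with $\langle w,x-P(z)\rangle\ge0$. Thus $\langle b,z\rangle x-Az$ is a nonnegative multiple of $x-P(z)$. Since $x$ ranges over an open set, $Az=\langle b,z\rangle P(z)$ and $\langle b,z\rangle\ge0$.

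Suppose that $\langle b,z\rangle=0$ for some $z\in Z$. Then $Az=0$. If $z'\in Z$ has $\langle b,z'\rangle>0$, then $P$ is constant on $(z,z']$, so $P(z')=P(z)$. If such points $z'$ existed, they would be dense in $Z$, and $P$ would be constant on $Z$. Therefore $b\perp Z$ and $AZ=\{0\}$. By (8), $H(\Lambda x,v)\perp Z$ for all $x$ and $v$.

To rule this out, take distinct $x_\pm\in\Sigma$ and any $u\in\mathbb R^{N+1}$. Put
$$z_\pm=\Lambda x_\pm,\qquad w=\tfrac14(x_+-x_-),\qquad z_\varepsilon=\tfrac12(z_++z_-)+\varepsilon u.$$
For small $\varepsilon>0$, the pair $(z_\varepsilon,0)$ is compatible with $(z_-,0)$ and with $(z_+,w)$. Adding the two inequalities (5) gives
$$\varepsilon\langle u,\,2H(z_\varepsilon,0)-H(z_+,w)\rangle\ge0.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. As $u$ is arbitrary, $H(z_+,w)=0$. This contradicts (B), because $x_+\in\operatorname{int}K$ and $w\neq0$. So (6) holds.

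The identity $A\Lambda x=\langle b,\Lambda x\rangle x$ has an affine left side, so $\langle b,\Lambda x\rangle$ is a constant $c>0$. Multiply $\Lambda$, $A$, and $b$ by $c^{-1/2}$. This preserves (6) and (8), and it gives $\Lambda(\Sigma)\subseteq\operatorname{ri}Z_1$.

On $Z_1$ we have $P=A$, so Lemma 2.4 applies to $\operatorname{ri}Z_1$. For $z\in\operatorname{ri}Z_1$, comparison with (8) yields (7) whenever $v\perp Az-x$ for some $x\in\Sigma\setminus\{Az\}$. These vectors $v$ span $\mathbb R^n$. Linearity in $v$ and continuity in $z$ complete the proof. $\square$

We record three consequences.

First, $A(Z_1)=K$. Hence $A$ maps the hyperplane $\langle b,z\rangle=1$ onto $\mathbb R^n$, and $A^T$ is injective.

Second, replacing $K,P,A$ by $K-x,\ P-x,\ A-xb^T$ preserves (A), (B), (6), and (7). So any point of $K$ may be taken as the origin.

Third, let $\bar z\in Z_1$, let $(z,v)$ be compatible with $(\bar z,w)$, and suppose that $\langle\bar z,H(z,v)\rangle=0$. Then (4), (5), and (7) give
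$$\bigl\langle w,\ \langle b,z\rangle A\bar z-Az\bigr\rangle\ge0.\tag{9}$$

The next lemma is where flatness enters.

**Lemma 2.6.** *Let $a\neq0$, and suppose that $\langle a,\cdot\rangle$ is minimized over $K$ at $0$ and at a point $e$ with $\|e\|\ge2\|a\|$. Let $P(y)=0$ and $H(y,a)=0$. Then, after a positive scaling of $y$,*
$$\langle b,y\rangle=1,\qquad Ay=0,\qquad H(y,0)=-A^Ta.$$

*Proof.* Choose $z_0,z_1\in Z_1$ with $Az_0=0$ and $Az_1=e$. For $0\le s\le1$, put $z_s=(1-s)z_0+sz_1$. Let $T$ be the convex hull of $z_0,z_1,y$. Note that $\langle a,e\rangle=0$.

*Step 1: the map $H(\cdot,a)$ on $T$.* The pair $(y,a)$ is compatible with $(z_1,\pm a)$, so (9) gives $\langle a,Ay\rangle=0$. Thus $A^Ta\perp T$. By (7), $H(z_0,a)=H(z_1,a)=A^Ta$. Lemma 2.1 now shows that $H(\cdot,a)$ is affine on $T$, with
$$H\bigl((1-\theta)z_s+\theta y,\ a\bigr)=(1-\theta)A^Ta\qquad(0\le\theta\le1).\tag{10}$$
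Since $A^Ta\ne0$, the triangle $T$ is nondegenerate.

*Step 2: the map $P$ on $T$.* Let $z\in T$. By (10), we may apply (9) with $v=a$, $\bar z=z_s$, and $w=a+u$, where $u$ is small and $\langle u,se-P(z)\rangle\ge0$. It follows that, whenever $se\ne P(z)$,
$$s\langle b,z\rangle e-Az\ \text{ is a nonnegative multiple of }\ se-P(z).\tag{11}$$
Taking $s$ on either side of $\sigma/\langle b,z\rangle$, we deduce that
$$Az=\sigma e\ \text{ and }\ 0<\sigma<\langle b,z\rangle\quad\Longrightarrow\quad P(z)=\frac{\sigma}{\langle b,z\rangle}\,e.\tag{12}$$

Put $\beta=\langle b,y\rangle$. Applying (11) to $z=y$ gives $Ay=-\mu e$, where $\mu\ge0$ and $\beta+\mu\ge0$. The points $y_\theta=(1-\theta)z_{1/2}+\theta y$ satisfy
$$Ay_\theta=\sigma_\theta e,\qquad\sigma_\theta=\tfrac12(1-\theta)-\theta\mu,\qquad\langle b,y_\theta\rangle>\sigma_\theta\qquad(0\le\theta<1).$$

Suppose that $\mu>0$. Then $\sigma_\theta$ vanishes at some $\theta^*<1$, and $P(y_{\theta^*})=0$ by (12) and continuity. The pairs $(y,a)$ and $(z_{1/2},0)$ are compatible, so some admissible $f$ has $f(0)=a$ and $f(e/2)=0$. Both $y$ and $z_{1/2}$ are zeros of $F_f$, and hence so is $y_{\theta^*}$. This means that $H(y_{\theta^*},a)=0$, contrary to (10).

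So $\mu=0$ and $\beta\ge0$. If $\beta=0$, then (12) gives $P(y_\theta)=e/2$ for all $\theta<1$, contrary to $P(y)=0$. Hence $\beta>0$.

Scale $y$ so that $\beta=1$, and redefine $T$ accordingly. The arguments above apply to the new triangle. Write its points as
$$z=z_0+s(z_1-z_0)+\theta(y-z_0),\qquad s,\theta\ge0,\quad s+\theta\le1.$$
By (12) and continuity, $P(z)=se$ on $T$.

*Step 3: changing the second argument of $H$.* We claim that
$$H(z,\tau a)\perp T-T\qquad(z\in T,\ \tau\in\mathbb R).\tag{13}$$
This holds for $\tau=1$ by (10). It holds on the base $\theta=0$, for every $\tau$, by (7).

Fix an interior point $(s^*,\theta^*)$ of $T$, and consider the regions
$$D_c=\{(s,\theta):0<\theta<c-\kappa(s-s^*)^2\}.$$
Choose $c_0>\theta^*$ and $\kappa>0$ such that the closure of $D_{c_0}$ lies in $T$.

Suppose that (13) holds on $D_c$ for a value $\tau'$, where $c\le c_0$. Let $|\tau-\tau'|=\delta>0$, and take $z=(s,\theta)\in D_{c-\kappa\delta^2}$. Consider the line through $z$ with slope $-2\kappa(s-s^*)$. Over $[s-\delta,s+\delta]$ it stays strictly below the parabola bounding $D_c$. The same is true for all nearby slopes.

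Follow such a line from $z$, in each direction, until the first coordinate has changed by $\delta$ or the base is reached. An endpoint on the base satisfies (13) for the value $\tau$. Any other endpoint lies in $D_c$ and satisfies (13) for the value $\tau'$. In both cases the resulting pair is compatible with $(z,\tau a)$, because $a\perp e$ and $\|a\|\le\|e\|$. By Lemma 2.2(i), $H(z,\tau a)$ is orthogonal to the line. Varying the slope proves (13) on $D_{c-\kappa\delta^2}$ for the value $\tau$.

Now pass from $1$ to any given $\tau$ in $k$ equal steps. The parameter $c$ decreases in total by $\kappa(\tau-1)^2/k$, so the final region contains $(s^*,\theta^*)$ when $k$ is large. This proves (13) in the interior of $T$, and by continuity on all of $T$.

By Lemma 2.2(ii) and continuity, $H$ is affine on $T\times\mathbb Ra$. Therefore
$$H(y,0)=H(y,a)+H(z_0,0)-H(z_0,a)=-A^Ta.\qquad\square$$

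We can now prove the main result.

**Theorem 2.1.** *Let $n\ge3$, and let $K\subseteq\mathbb R^n$ be closed and convex with nonempty interior. Every monotone reformulation for $K$ has*
$$N\ge n+r(K).$$
*This remains true if the property in Definition 1.1 is required only for strongly monotone affine maps with Lipschitz constant at most $L$.*

*Proof.* Put $r=r(K)$. Translate $K$ so that $0\in K$ and there are linearly independent flat normals $a_1,\dots,a_r$ at $0$. Shorten them so that Lemma 2.6 applies, and put $a_0=0$. Let
$$Y=\{z\in\mathbb R^{N+1}:Az=0,\ \langle b,z\rangle=1\}.$$
This affine space has dimension $N-n$.

By (B) and Lemmas 2.5 and 2.6, there are points $y_0,\dots,y_r\in Y\cap U$ with $H(y_i,0)=-A^Ta_i$. Since $A(y_i-y_j)=0$,
$$\langle y_i-y_j,\ H(y_i,0)-H(y_j,0)\rangle=0\qquad\text{for all }i,j.$$
By Lemma 2.1, $H(\cdot,0)$ is affine on the convex hull of these points. Its values $-A^Ta_i$ are affinely independent, so the points $y_i$ are affinely independent as well. Hence $r\le\dim Y=N-n$. $\square$

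Strongly monotone affine maps are cocoercive. So even when $f$ is known to be cocoercive, a Lipschitz bound cannot take the place of the modulus $\beta$ in [13] if $r(K)>0$ and $n\ge3$.

When $r(K)=0$, additional variables may be avoidable, but only at a cost in regularity.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, suppose that $K\ne\mathbb R^n$ and $N=n$. Then $H$ is not locally Hölder continuous with any exponent greater than $1/2$.*

*Proof.* Homogenization preserves local Hölder continuity, so we may work on $U$. Since $N=n$, the linear map $z\mapsto(Az,\langle b,z\rangle)$ is invertible.

Take a ball in $K$ that touches the boundary. After a translation, it touches at $0$ and has center $\rho a$ and radius $\rho$, where $\|a\|=1$. Then $0$ minimizes $\langle a,\cdot\rangle$ over $K$. For $0<\varepsilon\le\rho/2$, choose $y$ with $P(y)=0$ and $H(y,\varepsilon a)=0$. Put $q=Ay$ and $\beta=\langle b,y\rangle$.

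Choose a unit vector $d$ orthogonal to $a$ and $q$. The point $x=2\varepsilon d+4\varepsilon^2a/\rho$ lies in the ball. There is a vector $u\perp x$ with $\|u\|\le\|x\|$ and
$$\langle u,q\rangle=\|x\|\operatorname{dist}(q,\mathbb Rx)=\|q\|\operatorname{dist}(x,\mathbb Rq)\ge2\varepsilon\|q\|.$$
Apply (9) to $(y,\varepsilon a)$ and $(\bar z,\varepsilon a+u)$, where $\bar z\in Z_1$ and $A\bar z=x$. This gives
$$0\le4\beta\varepsilon^3/\rho-\varepsilon\langle a,q\rangle-2\varepsilon\|q\|,$$
so $\|q\|\le4\beta\varepsilon^2/\rho$.

As $y\ne0$, we have $\beta>0$, and we scale $y$ so that $\beta=1$. Let $z_0\in Z_1$ satisfy $Az_0=0$. Then $\|y-z_0\|=O(\varepsilon^2)$, whereas (7) gives
$$\|H(z_0,\varepsilon a)-H(y,\varepsilon a)\|=\varepsilon\|A^Ta\|.$$
Letting $\varepsilon\to0$ proves the theorem. $\square$

## 3. Application: Monotone equations with the fewest variables.

We first show that curvature of $K$ can replace cocoercivity of $f$. Recall that $K$ is *strongly convex* with radius $R$ if
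$$\langle\nu,x-x'\rangle\ge\frac{\|x-x'\|^2}{2R}\tag{14}$$
for all $x,x'\in K$ and every outer unit normal $\nu$ at $x$. Intersections of closed balls of radius $R$ have this property [11]. Define
$$h(t)=LR\sqrt{\tfrac12\log(1+t/R)}\qquad(t\ge0).$$
For $z\notin K$, let
$$\Psi_f(z)=f(\Pi_K(z))+\frac{h(t)}{t}\bigl(z-\Pi_K(z)\bigr),\qquad t=\operatorname{dist}(z,K),\tag{15}$$
and for $z\in K$ let $\Psi_f(z)=f(z)$. This is the normal map (2) with a parameter that depends on the distance to $K$.

**Theorem 3.1.** *Let $K$ be strongly convex with radius $R$, and let $f$ be monotone with Lipschitz constant at most $L$. Then $\Psi_f$ is monotone, and $\Pi_K$ maps its zeros onto the solutions of $\mathrm{VI}(K,f)$. Thus (15) is a monotone reformulation in $n$ variables. Its map $H$ is locally Hölder continuous with exponent $1/2$.*

*Proof.* The function $h$ is an increasing bijection of $[0,\infty)$. So, as $z$ ranges over $\Pi_K^{-1}(x)$, the term $\Psi_f(z)-f(x)$ ranges over the outer normal cone at $x$. This proves the assertion about zeros.

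The Hölder estimate holds because $h(t)/\sqrt t$ is smooth on $[0,\infty)$, the map $u\mapsto u/\sqrt{\|u\|}$ is Hölder continuous with exponent $1/2$, and $I-\Pi_K$ is Lipschitz continuous.

For monotonicity, we show that the continuous function $\langle d,\Psi_f\rangle$ is nondecreasing along each line with direction $d$. This is clear on the part of the line inside $K$. Outside $K$, write $z=x+t\nu$, with $x=\Pi_K(z)$ and $\|\nu\|=1$. There $x$, $t$, $\nu$, and $g=f(x)$ are locally Lipschitz functions of the line parameter. It suffices to check the sign of the derivative at points where all four are differentiable.

Denote derivatives along the line by dots. We have $\dot x\perp\nu$ and $\dot\nu\perp\nu$. By (14), $\langle\dot\nu,\dot x\rangle\ge\|\dot x\|^2/R$. So we can write $\dot\nu=k\dot x+p$, where $k\ge1/R$ and $p\perp\dot x,\nu$. Then
$$d=(1+tk)\dot x+q,\qquad q=\dot t\nu+tp.$$
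Monotonicity and Lipschitz continuity of $f$ give
$$\langle d,\dot g\rangle\ge\langle q,\dot g\rangle\ge-L\|q\|\,\|\dot x\|.$$
Since $h$ is concave and $h(0)=0$, we have $h(t)\ge th'(t)$. Therefore
$$
\begin{aligned}
\langle d,\ h'\dot t\nu+h\dot\nu\rangle
&=h'\dot t^{\,2}+ht\|p\|^2+hk(1+tk)\|\dot x\|^2\\
&\ge h'\|q\|^2+\frac{h\,(R+t)}{R^2}\|\dot x\|^2\\
&\ge\frac2R\sqrt{hh'(R+t)}\ \|q\|\,\|\dot x\|\ =\ L\|q\|\,\|\dot x\|.
\end{aligned}
$$
The last equality uses $hh'(R+t)=L^2R^2/4$. Adding the two estimates completes the proof. $\square$

The global convergence of the inexact Newton method of Solodov and Svaiter [10] rests on continuity and monotonicity of the equation. That method therefore applies to (15), with no cocoercivity assumption on $f$.

Combining the upper and lower bounds gives the following exact values.

**Corollary 3.1.** *Let $n\ge3$, and let $K\subseteq\mathbb R^n$ be closed and convex with nonempty interior.*

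(i) *If $K$ is a polyhedron or a cone, and its lineality space has dimension $l$, then $m(K)=2n-l$. In particular, $m(K)=2n$ for polytopes and for the nonnegative, second-order, and semidefinite cones.*

(ii) *If $K$ is strongly convex, then $m(K)=n$. If the boundary of $K$ contains a segment, then $m(K)>n$.*

(iii) *If the boundary of $K$ contains a segment, and $K$ has a unique supporting hyperplane at each boundary point, then $m(K)=n+1$.*

(iv) *If $K$ is a product of $p\ge2$ Euclidean balls, then $m(K)=n+p$.*

*Proof.* For (i), Example 1.1 and Theorem 2.1 reduce the claim to $r(K)\ge n-l$.

For a polyhedron, the normals of the facets through a point of a minimal face are flat, and they span a space of dimension $n-l$.

For a cone with $l\ge1$, the dual cone has dimension $n-l$, and each of its nonzero elements is a flat normal at $0$. For a cone with $l=0$, the dual cone is solid and pointed, so its boundary spans $\mathbb R^n$. Each nonzero point of that boundary is orthogonal to a ray of $K$, and is therefore a flat normal at $0$.

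For (ii), use Theorems 2.1 and 3.1. A supporting hyperplane at the midpoint of a boundary segment gives a flat normal.

For (iii), the squared gauge $\gamma^2$ of $K$ about an interior point is convex and $C^1$. Apply (ii) and Example 1.2 with $g_1=\gamma^2-1$.

For (iv), take a point lying on the boundary of every factor. The $p$ normals coming from the factors are independent and flat. The upper bound is Example 1.2. $\square$

Thus a single ball needs no multiplier, while a product of two balls needs two. The second-order cone needs $n$ multipliers, although it is defined by one inequality.

The lower bound is not always attained, because there can also be a topological obstruction.

*Example 3.1.* Let $K$ be the set of real symmetric positive semidefinite $3\times3$ matrices of trace one, regarded as a subset of its affine hull. Then $n=5$. The normals at $X$ are the traceless parts of the matrices $Y\succeq0$ with $YX=0$, and they span at most three dimensions. We show that $r(K)=3$ but $m(K)\ge9$.

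For $0\le t\le\pi$, put $w=(\cos t,\sin t,0)^T$, $x(t)=ww^T$, and
$$p_1=(0,0,1)^T,\qquad p_{2,3}=p_1\pm(-\sin t,\cos t,0)^T.$$
Let $a_i(t)$ be the traceless part of $p_ip_i^T/4$, and let $a_0=0$. Then $a_1,a_2,a_3$ are independent flat normals at $x(t)$, so $r(K)=3$. Each $a_i$ is also minimized at a point at distance $\sqrt2$ from $x(t)$, so Lemma 2.6 applies.

Suppose that $N=8$. The proof of Theorem 2.1 gives an affine basis $y_0(t),\dots,y_3(t)$ of the three-dimensional space $\{z:Az=x(t),\ \langle b,z\rangle=1\}$, with $H(y_i,a_i)=0$.

Each $y_i(t)$ is unique. Indeed, a second choice could be added to the four points in Lemma 2.1. The map $H(\cdot,0)$ would be affine and injective on the hull of the five points, and it would take the same value at both choices.

In the original variables, $y_i(t)$ therefore corresponds to the unique zero $\zeta_t$ of the map $F_t=F_f$, where $f(x)=a_i(t)+x-x(t)$. This zero is continuous in $t$. Otherwise there are $t_k\to t$ and $\delta>0$ with $\|\zeta_{t_k}-\zeta_t\|\ge\delta$. Let $\zeta'$ be a limit point of the points of $[\zeta_t,\zeta_{t_k}]$ at distance $\delta$ from $\zeta_t$. Monotonicity gives $\langle z-\zeta',F_t(z)\rangle\ge0$ for all $z$, so $\zeta'$ is a second zero of $F_t$, a contradiction.

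Consequently $\det(y_1-y_0,y_2-y_0,y_3-y_0)$, computed in the fixed space $\ker A\cap b^\perp$, is continuous and nonzero on $[0,\pi]$. But passing from $t=0$ to $t=\pi$ fixes $x$ and $a_1$ and interchanges $a_2$ and $a_3$. The determinant changes sign, which is impossible. With Example 1.1, we obtain $m(K)\in\{9,10\}$.

## 4. Conclusions.

For $n\ge3$, the loss of monotonicity observed by Zhao and Li cannot be repaired by any continuous one-evaluation formula in $n$ variables once the boundary of $K$ contains a segment. For polyhedra and cones with nonempty interior, the augmented Lagrangian equation of Example 1.1 has the least possible size. Over strongly convex sets, a variable parameter makes the normal map monotone, with the best possible Hölder exponent.

We have not determined $m(K)$ for every set. In particular, the strictly convex sets with $m(K)=n$ remain to be characterized. The lower bound does not cover the plane, nor reformulations that evaluate $f$ more than once.
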